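# Link-based influence maximization with weak links: a dichotomy for bounded nonincreasing threshold densities

Claude

*Autonomous unpublished manuscript*

## Abstract

In the link-based influence maximization problem (LIM) of Oostenbroek et al., a spreader creates $k$ links, each of which takes over only a share of the influence on its target. We ask whether this limited power of persuasion makes the optimization easier. We consider independent thresholds with a common bounded nonincreasing density on $[0,1]$, for which greedy selection guarantees the ratio $1-1/e$. Suppose that a threshold is distributed as the minimum of a random number $N$ of independent uniform variables, and that $N$ can be sampled. Then a randomized polynomial-time algorithm achieves a ratio that tends to 1 as the largest share tends to 0. For every other distribution in the class, some fixed ratio below 1 is NP-hard to achieve however small the shares are, even in unweighted directed networks. Thus Beta(1, 2) and Beta(1, 3) thresholds become easy, while Beta(1, 5/2) thresholds do not. For uniform thresholds and unweighted networks in which every node except the spreader has an in-neighbour, the guarantee rises from 0.632 to 0.786. For Beta(1, $r$) thresholds with integer $r\ge2$, we determine the exact approximation threshold in unweighted directed networks of each minimum in-degree.

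## Introduction

The director of a health promotion program cannot make a school participate. She can only become one of the voices that the school listens to. Oostenbroek, van der Leij, Meertens, Diks and Wortelboer [1] call this the *persuasion problem*, and model it by letting a fixed spreader add links to a network whose incoming weights are then renormalized. They prove that the spread is monotone and submodular for uniform thresholds, so that their greedy algorithm GLIM has the ratio $1-1/e$, up to sampling error. They leave other threshold distributions for future work.

This guarantee is the same whether a new link dominates its target or is one voice among a thousand. We study whether the second situation allows better decisions, and how the answer depends on the threshold distribution.

### Current literature

**Greedy guarantees.** The ratio $1-1/e$ for choosing seeds is due to Kempe, Kleinberg and Tardos [2] and rests on submodularity [3]. The theorem of Mossel and Roch [4] extends it to all concave threshold distribution functions, and concavity is necessary for submodularity [5]. Greedy seeding does no better asymptotically in undirected networks [6]. For link addition in the independent cascade model, $1-1/e$ is optimal unless P = NP [7]. We know of no better published guarantee for LIM.

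**Higher differences.** A threshold model can be described by random triggering sets exactly when the differences of its activation functions alternate in sign [8]. Chen et al. [9] study how such sign conditions pass from single nodes to the spread. These results are structural, and the greedy guarantee is the same whether or not the conditions beyond second order hold.

**Concave relaxations.** Dughmi, Roughgarden and Yan [10] use the concavity of an exponential relaxation of coverage functions, a device that also appears in work on viral marketing [11]. Barman, Fawzi and Fermé [12] show that $(1-e^{-q})/q$ is the optimal ratio for maximum coverage when each chosen set works with probability $q$.

### The weak-link problem

We call a threshold distribution a *polling distribution* if it is the law of the minimum of a random number of independent uniform variables. A node with such a threshold behaves as if it polled a random number of its contacts and joined as soon as one of them had joined. Among distributions with a bounded nonincreasing density, we prove the following.

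- For a polling distribution whose poll size can be sampled, LIM can be approximated arbitrarily well once all links are weak enough (Theorem 1).
- For every other distribution, LIM in directed networks has an NP-hard gap that does not close as the links become weaker (Theorem 2).
- If the poll size is a constant $r\ge2$, the ratio in Theorem 1 is optimal in unweighted directed networks of each minimum in-degree (Theorem 3).

Theorem 2 is the main contribution. It turns a single wrongly signed difference, of any order, into a hardness gap. The algorithm combines the relaxation of [10] with reverse sampling [13] and pipage rounding [14]. Its analysis must account for the correlation between the success of a link and the sampled network.

The next section gives the definitions. The two sections after it treat polling distributions and all other distributions, respectively. We end with a discussion of the assumptions.

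## Link-based influence maximization with weak links

### Formal definition

Let $G=(V,E,w)$ be a directed graph with $n$ nodes, positive weights and a spreader $s$. Incoming weights are normalized to sum to 1, and the *level* of a node is the normalized weight of its active in-neighbours. Initially only $s$ is active. A node becomes permanently active when its level reaches its threshold.

Thresholds are independent with distribution function $F$. **Throughout, $F$ is fixed and has a bounded nonincreasing density on $[0,1]$.** Hence $F$ is concave, $F(0)=0$, $F(1)=1$, and $F$ is $\lambda$-Lipschitz for some integer $\lambda$.

A *candidate* is a node $x\ne s$ with $(s,x)\notin E$. The input specifies the weight of a new link to each candidate. The *share* $p_x$ is the normalized weight of that link once it is added, so the link changes the level of $x$ from $a$ to $p_x+(1-p_x)a$. LIM asks for a set $S$ of $k$ candidates that maximizes the expected final number $\sigma(S)$ of active nodes, including $s$. We use two restrictions.

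- In LIM($p$), where $0<p<1$, all shares are at most $p$. In particular, every node except $s$ has an in-neighbour.
- In LIM$_d$, where $d\ge1$, all old and new edges have weight 1 and every node except $s$ has in-degree at least $d$. This is a special case of LIM($1/(d+1)$).

The greedy guarantee holds for every $F$ considered here. To see this, represent the link to $x$ by an auxiliary seed that is not counted in the spread. The level of $x$ is a monotone submodular function of the active set, composition with $F$ preserves both properties, and [4] applies.

### Polling distributions

Put $g(u)=1-F(1-u)$. Then $F$ is a polling distribution if and only if

$$g(u)=\mathbb E\,u^N\qquad(0\le u\le1)$$

for a random integer $N\ge1$. In that case $\mathbb EN=F'(0)\le\lambda$.

The uniform distribution has $N=1$. For the exponential distribution conditioned on $[0,1]$, $N$ is a Poisson variable conditioned to be positive. The Beta(1, $r$) distribution with $r\ge1$ has $g(u)=u^r$, so it is a polling distribution exactly when $r$ is an integer. The uniform distribution on $[0,c]$ with $c<1$ is not a polling distribution, because its $g$ vanishes on an interval.

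## Optimization under polling distributions

Let $F$ be a polling distribution and consider LIM($p$). For $0<u\le p$ write $q(u)=1-(1-u)^N$, and define

$$\rho_F(p)=\inf_{0<u\le p}\frac{\mathbb E[1-e^{-q(u)}]}{\mathbb E[q(u)]}.$$

### A concave relaxation of the spread

Let every node $x\neq s$ independently choose a copy $N_x$ of $N$ and make $N_x$ independent draws from its in-neighbours, according to the original normalized weights. Let $R_v$ be the set of nodes reachable from $v$ by following draws, including $v$ itself. For a candidate $x$ put $q_x=1-(1-p_x)^{N_x}$.

**Lemma 1.** *For every set $S$ of candidates,*

$$\sigma(S)=\sum_{v\in V}\mathbb E\Big[1-\mathbf 1_{\{s\notin R_v\}}\prod_{x\in R_v\cap S}(1-q_x)\Big].\tag{1}$$

*Proof.* We use the triggering-set argument of [2]. For $x\in S$, redirect each draw of $x$ to $s$ independently with probability $p_x$. The resulting draws follow the renormalized weights. Let $a_x(A)$ be the level of $x$ when the set $A$ is active. The draws of $x$ meet $A$ with probability $1-\mathbb E(1-a_x(A))^N=F(a_x(A))$.

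Consider the process in which a node becomes active once one of its draws is active. In this process and in the threshold process, the probability of a trajectory $A_0\subseteq A_1\subseteq\cdots$ is a product over the nodes other than $s$. A node activated at time $t$ contributes $F(a_x(A_{t-1}))-F(a_x(A_{t-2}))$, where $A_{-1}=\emptyset$. A node that is never activated contributes $1-F(a_x(A_\infty))$. The two processes therefore have the same law.

In the process defined by the draws, $v$ stays inactive exactly when $s\notin R_v$ and no draw made in $R_v$ is redirected. This gives Eq (1). ∎

For a vector $y$ of numbers in $[0,1]$ indexed by the candidates, define

$$h(y)=\sum_{v\in V}\mathbb E\Big[1-\mathbf 1_{\{s\notin R_v\}}\exp\Big(-\sum_{x\in R_v}q_xy_x\Big)\Big],\tag{2}$$

where the inner sum runs over candidates. The function $h$ is concave. Although some $q_x$ may be close to 1 in a given realization, little is lost on average.

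**Lemma 2.** *For every set $S$ of candidates, $h(\mathbf 1_S)\ge\rho_F(p)\,\sigma(S)$.*

*Proof.* Fix $v$ and list $R_v$ in breadth-first order as $x_1,x_2,\ldots$. Define

$$(\pi_i,\pi_i')=\begin{cases}(q_{x_i},\,1-e^{-q_{x_i}})&\text{if }x_i\in S,\\(1,1)&\text{if }x_i=s,\\(0,0)&\text{otherwise, or if the list has ended.}\end{cases}$$

The terms for $v$ in $\sigma(S)$ and $h(\mathbf 1_S)$ are $\mathbb E[1-\prod_i(1-\pi_i)]$ and $\mathbb E[1-\prod_i(1-\pi'_i)]$. Since $\pi_i'\le\pi_i$,

$$1-\prod_i(1-\pi_i')=\sum_i\pi_i'\prod_{l<i}(1-\pi_l')\ \ge\ \sum_i\pi_i'\prod_{l<i}(1-\pi_l).$$

Condition on the poll sizes and draws of $x_1,\dots,x_{i-1}$. These determine $x_i$ and $\pi_1,\dots,\pi_{i-1}$, and leave the law of $N_{x_i}$ unchanged. The conditional mean of $\pi_i'$ is therefore at least $\rho_F(p)$ times that of $\pi_i$. So the expectation of the right-hand side is at least

$$\rho_F(p)\,\mathbb E\sum_i\pi_i\prod_{l<i}(1-\pi_l)=\rho_F(p)\,\mathbb E\Big[1-\prod_i(1-\pi_i)\Big].$$

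Summing over $v$ proves the lemma. ∎

### The algorithm

Given independent realizations of all draws, let $\hat h$ be the sample version of Eq (2). Let $\hat\sigma(y)$ be the sample version of Eq (1), with the product replaced by $\prod(1-q_xy_x)$ over all candidates in $R_v$. The algorithm is given in Table 1.

**Table 1. Link selection by concave relaxation.**

| Step | Action |
|---|---|
| 1 | Sample $\lceil 9n^2(n+1)/\varepsilon^2\rceil$ realizations of all draws. |
| 2 | Maximize $\hat h(y)$ to within $\varepsilon/3$, subject to $0\le y_x\le1$ and $\sum_xy_x=k$. |
| 3 | While $y$ has two fractional coordinates, vary them with their sum fixed, and move to the endpoint of the feasible segment with the larger $\hat\sigma$. |
| 4 | Return $S=\{x:y_x=1\}$. |

**Theorem 1.** *Let $F$ be a polling distribution with bounded density, and suppose that samples of $N$ are available. On LIM($p$), the algorithm runs in expected time polynomial in the input size and $1/\varepsilon$, and achieves the ratio $\rho_F(p)-\varepsilon$ with probability at least $1-2^{-n}$. Moreover,*

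$$\rho_F(p)\ge1-\tfrac12\,\mathbb E[N\min(1,Np)]\longrightarrow1\qquad(p\to0).\tag{3}$$

*If $N$ is constant, then $\rho_F(p)=(1-e^{-F(p)})/F(p)$.*

*Proof.* Each realization contributes a value in $[0,n]$. By Hoeffding's inequality and a union bound, with probability at least $1-2^{-n}$ the estimates $\hat\sigma(\mathbf 1_T)$ and $\hat h(\mathbf 1_T)$ are within $\varepsilon/3$ of their means for all sets $T$. Assume that this holds.

Step 1 takes expected polynomial time because $\mathbb EN<\infty$. The function $\hat h$ is concave with partial derivatives in $[0,n]$, so projected gradient ascent performs Step 2 in polynomial time. Call its output $y^*$.

On each segment in Step 3, $\hat\sigma$ is a polynomial of degree at most two with nonnegative quadratic coefficient. Each move therefore makes a coordinate integral without decreasing $\hat\sigma$. A single fractional coordinate cannot remain, since $k$ is an integer. Also $\hat\sigma\ge\hat h$, because $1-z\le e^{-z}$. For an optimal set $S^*$ we obtain

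$$\sigma(S)\ge\hat\sigma(y^*)-\frac\varepsilon3\ge\hat h(\mathbf 1_{S^*})-\frac{2\varepsilon}3\ge h(\mathbf 1_{S^*})-\varepsilon\ge(\rho_F(p)-\varepsilon)\,\sigma(S^*),$$

using Lemma 2 and $\sigma(S^*)\ge1$.

The inequality in Eq (3) follows from $1-e^{-z}\ge z-z^2/2$ and $u\le q(u)\le\min(1,Nu)$. The limit follows by dominated convergence. If $N$ is constant, then $q(u)=F(u)$, and the last assertion holds because $(1-e^{-z})/z$ is decreasing. ∎

For the uniform thresholds of [1], the ratio on LIM$_d$ is $(d+1)(1-e^{-1/(d+1)})-\varepsilon$. For small $\varepsilon$ this exceeds 0.786 when $d=1$ and 0.921 when $d=5$.

## Hardness under all other distributions

The proof has three parts. We find a negative finite difference of $g$, show that unweighted networks can evaluate certain tests on the chosen links, and use the negative difference to force binary choices. Constants that depend only on $F$ and $d$ are built into the reductions.

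### A negative difference

Write $[m]=\{1,\dots,m\}$, and for $0\le l\le m$ put

$$\Delta_{m,l}=\sum_{i=0}^l(-1)^{l-i}\binom li\,g(i/m).$$

By inclusion–exclusion,

$$g(|A|/m)=\sum_{T\subseteq A}\Delta_{m,|T|}\qquad(A\subseteq[m]).\tag{4}$$

The next lemma is Bernstein's classical characterization of generating functions [15, Section VII.2]. Its use here was suggested by Schoenberg's theorem on positive definite kernels [16].

**Lemma 3.** *If $F$ is not a polling distribution, then $\Delta_{m,j}<0$ for some $1\le j\le m$.*

*Proof.* We have $\Delta_{m,0}=0$. Suppose that all other differences are nonnegative. In Eq (4), let $A$ contain each element independently with probability $u$. Then

$$\mathbb E\,g(|A|/m)=\sum_{l=1}^m\binom ml\Delta_{m,l}\,u^l.$$

The coefficients are nonnegative and sum to $g(1)=1$, and the left-hand side tends to $g(u)$ as $m\to\infty$. Along a subsequence, the coefficient of each $u^l$ converges to some $c_l\ge0$. Dominated convergence gives $g(u)=\sum_{l\ge1}c_lu^l$ for $u<1$, and continuity at 1 gives $\sum_l c_l=1$. So $F$ is a polling distribution. ∎

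### Networks that evaluate tests

Fix $d$ and put $q=F(1/(d+1))$. Let $X$ be a finite set of *entry nodes*. Given $S$, let $X_S$ contain each element of $S\cap X$ independently with probability $q$. A subset of $X$ is *hit* if it meets $X_S$, and *missed* otherwise.

A *test* is a tuple $(C_1,\dots,C_r)$ of subsets of $X$. Its *value* is

$$\mathbb E\,F\big(|\{i:C_i\text{ is hit}\}|/r\big),$$

and its *loss* is one minus its value. For $r=1$, the loss is the probability that $C_1$ is missed. For a list of tests, let $\Phi(S)$ be the sum of their values.

The following construction amplifies a nonlinearity of $F$ into approximate OR gates. Schoenebeck and Tao [17] use amplification in a similar spirit for nonsubmodular models.

**Lemma 4.** *Suppose that $F$ is not uniform on $[0,1]$. Given $X$, a list of tests, $k\le|X|$ and $\delta\in(0,1)$, one can construct an instance of LIM$_d$ whose candidates include $X$, and an integer $Z$, such that*

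$$|\sigma(S)/Z-\Phi(S)|\le\delta$$

*for every set $S$ of at most $k$ candidates. The construction takes time polynomial in the input size and $1/\delta$.*

*Proof.* Suppose there are $b$ tests, each of length at most $m$. Put

$$\eta=\frac{\delta}{b(m+\lambda+3)},\qquad \kappa=\min\Big(\eta,\frac1{|X|+d}\Big).$$

Since $F$ is concave and not linear, we can fix a rational $c$ with $0<c\le F(1/2)-1/2$. Then

$$F(a)\ge a+2c\min(a,1-a).\tag{5}$$

*Entry nodes.* The spreader is initially isolated. Create a *reservoir*, which is a complete directed graph on $D=\max(d+1,\lceil k\lambda/\eta\rceil)$ nodes. Give each entry node exactly $d$ in-neighbours, all in the reservoir. Except with probability $kF(1/D)\le\eta$, the reservoir stays inactive. The active entry nodes are then the linked ones whose threshold is at most $1/(d+1)$. We take this set to be $X_S$.

*Amplifiers.* An amplifier for $C\subseteq X$ has $\ell=\lceil1/(c\kappa)\rceil$ layers of $W$ nodes. Here $W$ is the least integer $W\ge d$ with $\ell e^{-2Wc^2\kappa^2}\le\eta$. The in-neighbours of each node in the first layer are $C$ and $d$ reservoir nodes. The in-neighbours of each later node are the entire preceding layer.

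Suppose that the reservoir is inactive and that the amplifier contains no linked node. If $C$ is missed, the amplifier stays inactive. If $C$ is hit, the first layer has level $a_0\ge\kappa$. Let $a_i$ be the final active fraction of layer $i$. By Hoeffding's inequality, except with probability $\eta$,

$$a_i\ge F(a_{i-1})-c\kappa\qquad(1\le i\le\ell).$$

By Eq (5), $a_i\ge a_{i-1}+c\kappa$ when $\kappa\le a_{i-1}\le1-\kappa$, and $a_i\ge1-\kappa$ when $a_{i-1}\ge1-\kappa$. Hence $a_\ell\ge1-\eta$.

*Modules.* A module for $(C_1,\dots,C_r)$ consists of one amplifier for each $C_i$ and $J=\lceil m\ell W/\eta\rceil$ *output nodes*. The in-neighbours of each output are the last layers of these amplifiers. If the module contains no linked node, then except with probability $(m+1)\eta$ the level of an output is within $\eta$ of the fraction of the $C_i$ that are hit. Its activation probability is therefore within $(m+1+\lambda)\eta$ of the value of the test.

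Create $M=\lceil(1+D+|X|+k)/\eta\rceil$ modules for each test, and put $Z=MJ$. All nodes except $s$ have in-degree at least $d$. At most $k$ modules contain a linked node, and at most $1+D+|X|+Mbm\ell W$ nodes are not outputs. Consequently

$$|\sigma(S)/Z-\Phi(S)|\le b(m+1+\lambda)\eta+\frac{k+1+D+|X|}{M}+\frac{bm\ell W}{J}\le\delta.\qquad∎$$

### A gap that survives weak links

**Theorem 2.** *Let $F$ have a bounded nonincreasing density on $[0,1]$, and suppose that it is not a polling distribution. There is a constant $\gamma<1$, depending only on $F$, such that for every $d$ it is NP-hard to approximate LIM$_d$ with ratio $\gamma$.*

*Proof.* By Alimonti and Kann [18], there is a rational $\varepsilon\in(0,1/14)$ such that it is NP-hard to find a cut of at least $1-14\varepsilon$ times the maximum size in a cubic graph. Let $H$ be a cubic graph with $\nu$ vertices. Fix $m$ and $j$ with $\Delta_{m,j}<0$, as in Lemma 3.

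*Cells.* Put $K=\lceil1/q\rceil$. For each vertex $v$ of $H$ and each $U\subseteq[j]$, create a *cell* $(v,U)$ of $K$ entry nodes. Set $k=2^{j-1}K\nu$. Given $S$, let $t_{v,U}\in[0,1]$ be the fraction of the cell that is linked, and write $t_v=(t_{v,U})_U$. The budget gives

$$\sum_{v,U}t_{v,U}\le2^{j-1}\nu.\tag{6}$$

Cells are missed independently, with probabilities $(1-q)^{Kt_{v,U}}$. We first compute losses with these probabilities replaced by $e^{-t_{v,U}}$, which does not involve $d$. We account for the replacement at the end.

Put $z_U=(-1)^{j-|U|}$, and define a segment in the cube of possible vectors $t_v$ by

$$t^\tau_U=\frac{1+\tau z_U}{2},\qquad -1\le\tau\le1.$$

Its endpoints $t^1$ and $t^{-1}$ will represent the two sides of a cut. We use three kinds of tests.

*Pair tests.* For each $v$ and each pair $U,U'$ with $z_U=1$ and $z_{U'}=-1$, take the test of length one whose set is the union of the cells $(v,U)$ and $(v,U')$. Its loss is $\exp(-t_{v,U}-t_{v,U'})$. The function $\varphi(y)=e^{-y}-(2-y)/e$ is nonnegative and vanishes only at $y=1$. Hence

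$$P(t_v)=\sum_{z_U=1,\ z_{U'}=-1}\varphi(t_{v,U}+t_{v,U'})$$

is nonnegative and vanishes exactly on the segment. The total loss of the pair tests is

$$\sum_vP(t_v)+\frac1e\Big(2\cdot4^{j-1}\nu-2^{j-1}\sum_{v,U}t_{v,U}\Big)\ \ge\ \sum_vP(t_v)+\frac{4^{j-1}\nu}{e},\tag{7}$$

with equality when Eq (6) is tight.

*Parity tests.* For each $v$, take the test $(C_1,\dots,C_m)$ in which $C_i$ is the union of the cells $(v,U)$ with $i\notin U$. Let $A=\{i:C_i\text{ is missed}\}$, so that the loss is $\mathbb E\,g(|A|/m)$. We have $T\subseteq A$ exactly when all cells $(v,U)$ with $T\not\subseteq U$ are missed. By Eq (4), the loss is

$$Q(t_v)=\sum_{T\subseteq[m]}\Delta_{m,|T|}\exp\Big(-\sum_{U:\,T\not\subseteq U}t_{v,U}\Big).$$

Now $\sum_Uz_U=0$, while $\sum_{U\supseteq T}z_U$ equals 1 for $T=[j]$ and 0 for every other $T\subseteq[m]$. On the segment, therefore, only the term $T=[j]$ varies:

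$$Q(t^\tau)=\text{constant}+\Delta_{m,j}\,e^{-(2^j-1)/2}\,e^{\tau/2}.$$

Add the mirror image of this test, in which each cell $(v,U)$ is replaced by $(v,U\triangle\{1\})$. This replacement changes $\tau$ to $-\tau$. The combined loss $Q^*$ of the two tests satisfies

$$Q^*(t^\tau)=\text{constant}+2\Delta_{m,j}\,e^{-(2^j-1)/2}\cosh(\tau/2).$$

Because $\Delta_{m,j}<0$, its minimum $Q_0$ on the segment is attained exactly at the two endpoints.

*Edge tests.* For each edge $uv$ of $H$ and each $U\in\{[j],\,[j]\setminus\{1\}\}$, take the test of length one whose set is the union of $(u,U)$ and $(v,U)$. If $t_u$ and $t_v$ are the same endpoint, these two tests have total loss $1+e^{-2}$. If they are different endpoints, the loss is $2/e$. A cut edge thus saves $\beta=(1-1/e)^2$. Since $H$ is cubic, the total loss of the edge tests is 3-Lipschitz in each $t_v$ for the $\ell_1$ norm.

*Multiplicities.* For $t$ in the cube, let $\operatorname{dist}(t)$ be its $\ell_1$ distance to $\{t^1,t^{-1}\}$. We claim that there are positive integers $\Lambda_1,\Lambda_2$ such that throughout the cube

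$$\Lambda_1P(t)+\Lambda_2\,(Q^*(t)-Q_0)\ge3\operatorname{dist}(t)-\varepsilon.\tag{8}$$

On the compact part of the segment where $3\operatorname{dist}\ge\varepsilon$, the function $Q^*-Q_0$ has a positive minimum. For large $\Lambda_2$, the function $\Psi=\Lambda_2(Q^*-Q_0)-3\operatorname{dist}$ therefore exceeds $-\varepsilon$ on the whole segment. The subset of the cube where $\Psi\le-\varepsilon$ is compact and disjoint from the segment, so $P$ is bounded away from zero there. Since $\Psi$ is bounded, a large $\Lambda_1$ gives Eq (8).

List every pair test $\Lambda_1$ times, both parity tests at each vertex $\Lambda_2$ times, and every edge test once. The list has $B\nu$ tests, where

$$B=4^{j-1}\Lambda_1+2\Lambda_2+3$$

depends on neither $d$ nor $H$. Let $L(S)$ be their total loss. Round each $t_v$ to a nearest endpoint, and let $\operatorname{cut}(S)$ be the size of the resulting cut. Eqs (7) and (8) and the Lipschitz bound give

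$$L(S)\ge L_0-\beta\operatorname{cut}(S)-\varepsilon\nu,\tag{9}$$

where $L_0=\nu\big(4^{j-1}\Lambda_1/e+\Lambda_2Q_0+\tfrac32(1+e^{-2})\big)$. Conversely, let $\operatorname{cut}^*$ be the maximum cut size. Assigning endpoints according to a maximum cut uses exactly $k$ links and gives the loss $L_0-\beta\operatorname{cut}^*$.

*Return to LIM.* It suffices to treat large $d$, because increasing $d$ only restricts the instances. We may thus assume $q\le1/2$ and $2^{j+2}qB\le\varepsilon/2$. Since $1\le Kq\le1+q$, for $0\le t\le1$ we have

$$e^{-t}\ge(1-q)^{Kt}\ge e^{-t(1+q)/(1-q)}\ge e^{-t}-4q.$$

Each test involves at most $2^j$ cells, so the replacement made at the start changes its loss by at most $2^{j+2}q$. The distribution $F$ is not uniform, and Lemma 4 with $\delta=\varepsilon/2$ gives an instance of LIM$_d$ with

$$\big|\sigma(S)/Z-(B\nu-L(S))\big|\le\varepsilon\nu\tag{10}$$

for all feasible $S$.

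Put $\gamma=1-\varepsilon/(B+\varepsilon)$. The optimum of $\sigma/Z$ is at most $(B+\varepsilon)\nu$, so a set $S$ achieving the ratio $\gamma$ comes within $\varepsilon\nu$ of it. By Eq (10), $L(S)\le L_0-\beta\operatorname{cut}^*+3\varepsilon\nu$. By Eq (9) and $\operatorname{cut}^*\ge3\nu/4$,

$$\operatorname{cut}(S)\ge\operatorname{cut}^*-\frac{4\varepsilon\nu}{\beta}\ge(1-14\varepsilon)\operatorname{cut}^*.$$

Finding such a cut is NP-hard, and $\gamma$ does not depend on $d$. ∎

### The exact ratio for constant poll sizes

Lemma 4 also shows that the ratio in Theorem 1 can be optimal.

**Theorem 3.** *Let $F(a)=1-(1-a)^r$ with an integer $r\ge2$. Let $d\ge1$ and $q=1-(d/(d+1))^r$. For every $\varepsilon>0$, LIM$_d$ has a randomized polynomial-time algorithm with ratio $(1-e^{-q})/q-\varepsilon$, and the ratio $(1-e^{-q})/q+\varepsilon$ is NP-hard to achieve.*

*Proof.* The algorithm is that of Theorem 1. For hardness we use the following result [12, Theorem 4 and Proposition B.2]. Given nonempty sets $C_1,\dots,C_b\subseteq X$ and $k\ge1$, it is NP-hard to approximate the maximum of

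$$\sum_{i=1}^b\big(1-(1-q)^{|S\cap C_i|}\big)$$

over sets $S\subseteq X$ of size $k$ with any fixed ratio above $(1-e^{-q})/q$.

This objective is $\Phi$ for the list of tests $(C_1),\dots,(C_b)$, and its maximum is at least $q$. Apply Lemma 4 with $\delta=\varepsilon q/4$. If $S$ achieves the ratio $\alpha$ for $\sigma$, then $S\cap X$, padded to size $k$, achieves the ratio $\alpha-\varepsilon/2$ for $\Phi$. ∎

## Discussion

First, the dichotomy is proved for bounded nonincreasing densities. Monotonicity of the density is what makes the greedy guarantee available, and it drives the amplifiers. Boundedness is used in Eq (3) and in Lemma 4. We do not classify distributions outside this class.

Second, the constant $\gamma$ in Theorem 2 comes from a compactness argument and may be very close to 1. The hard networks are directed, and we do not know whether the same dichotomy holds in bidirectional networks.

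Third, we have not shown that $\rho_F(p)$ is optimal for uniform thresholds or for a nonconstant poll size. In the uniform case Lemma 4 does not apply, because a linear $F$ does not amplify.

Finally, these are worst-case results, and we report no comparison with GLIM on data. A candidate without in-neighbours has share 1, so Theorem 1 does not cover networks containing one. This matters for acyclic networks such as those simulated in [1]. The bidirectional networks simulated there are covered.

## Conclusion

All bounded nonincreasing threshold densities give LIM a submodular objective and the same greedy guarantee, but weak links separate them. Under a polling distribution whose poll size can be sampled, a spreader with sufficiently weak links can find nearly optimal ones in randomized polynomial time. Under every other distribution in the class, a fixed gap remains in directed networks unless NP ⊆ BPP.

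## References

1. Oostenbroek MHW, van der Leij MJ, Meertens QA, Diks CGH, Wortelboer HM. Link-based influence maximization in networks of health promotion professionals. PLoS ONE. 2021; 16(8):e0256604.
2. Kempe D, Kleinberg J, Tardos É. Maximizing the spread of influence through a social network. KDD; 2003. p. 137–146.
3. Nemhauser GL, Wolsey LA, Fisher ML. An analysis of approximations for maximizing submodular set functions—I. Mathematical Programming. 1978; 14:265–294.
4. Mossel E, Roch S. On the submodularity of influence in social networks. STOC; 2007. arXiv:math/0612046.
5. Kagan A, Levina E, Zhu J. Flexible modeling of information diffusion on networks with statistical guarantees. arXiv:2411.09100.
6. Schoenebeck G, Tao B, Yu FY. Limitations of greed: influence maximization in undirected networks re-visited. AAMAS; 2020. arXiv:2002.11679.
7. Chen X, Song Y, Tang J. Link recommendation to augment influence diffusion with provable guarantees. arXiv:2402.19189.
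8. Salek M, Shayandeh S, Kempe D. You share, I share: network effects and economic incentives in P2P file-sharing systems. WINE; 2010.
9. Chen W, Li Q, Shan X, Sun X, Zhang J. Higher order monotonicity and submodularity of influence in social networks: from local to global. arXiv:1803.00666.
10. Dughmi S, Roughgarden T, Yan Q. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. STOC; 2011.
11. Chen W, Li F, Lin T, Rubinstein A. Combining traditional marketing and viral marketing with amphibious influence maximization. EC; 2015. arXiv:1507.03328.
12. Barman S, Fawzi O, Fermé P. Tight approximation guarantees for concave coverage problems. STACS; 2021. arXiv:2010.00970.
13. Borgs C, Brautbar M, Chayes J, Lucier B. Maximizing social influence in nearly optimal time. SODA; 2014. p. 946–957.
14. Ageev AA, Sviridenko MI. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. Journal of Combinatorial Optimization. 2004; 8:307–328.
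15. Feller W. An Introduction to Probability Theory and Its Applications. Vol. II, 2nd ed. Wiley; 1971.
16. Schoenberg IJ. Positive definite functions on spheres. Duke Mathematical Journal. 1942; 9:96–108.
17. Schoenebeck G, Tao B. Beyond worst-case (in)approximability of nonsubmodular influence maximization. arXiv:1710.02827.
18. Alimonti P, Kann V. Some APX-completeness results for cubic graphs. Theoretical Computer Science. 2000; 237:123–134.
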